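# Block Newton continuation of an invariant subspace of a symmetric matrix: a square-root law for the number of steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A(s)$, $0\le s\le1$, be a $C^2$ path of symmetric matrices whose $q$ smallest eigenvalues stay at distance at least $\gamma_0>0$ from the others. The known guarantees for following their invariant subspace with a Newton corrector need a number of steps of order $1/\gamma_0$. We prove that, in exact arithmetic, the modified block Newton method (MBNM) of Lösche, Schwetlick and Timmermann, combined with step halving and an inertia test, needs at most $1+60\sqrt{qV/\gamma_0}$ steps, rejected steps included. Here $V=\|A'(0)\|+\|A'(1)\|+\int\|A''\|$. The result extends to gaps that vary along the path, and to any separated set of eigenvalues if $q$ is replaced by a weight of the index set. For large matrices and $V/\gamma_0$ above a constant multiple of $q$, the order $\sqrt{qV/\gamma_0}$ is worst-case optimal for MBNM started from the preceding subspace, however the mesh is chosen. No predictor or corrector that uses only vectors generated from the initial subspace can lower the exponent $1/2$.

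*Keywords:* Symmetric eigenvalue problem; Continuation of invariant subspaces; Block Newton method; Step size control; Complexity

## 1. Introduction

We study how many continuation steps are needed to follow an invariant subspace of a symmetric matrix that depends on a parameter.

The question arises in path following for nonlinear equations with a symmetric Jacobian $A(s)$. Singular points are detected there from the invariant subspace of a few eigenvalues at the lower end of the spectrum. Lösche, Schwetlick and Timmermann [13] designed MBNM to update this subspace from one parameter value to the next, and proved local quadratic convergence. The convergence is now known to be cubic [1]. The cost of following a whole path, however, depends mainly on how far apart the parameter values may be.

Let $A:[0,1]\to\mathbb R^{n,n}$ be symmetric with eigenvalues $\lambda_1(s)\le\dots\le\lambda_n(s)$. Fix $J=\{i_1<\dots<i_q\}\subset\{1,\dots,n\}$ with $0<q<n$, and let $\mathscr S(s)$ be the invariant subspace belonging to $\{\lambda_i(s):i\in J\}$. Let $\partial J$ be the set of $j\in\{1,\dots,n-1\}$ for which exactly one of $j,j+1$ lies in $J$. We put

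$$\gamma(s)=\min_{j\in\partial J}\big(\lambda_{j+1}(s)-\lambda_j(s)\big),\qquad \gamma_0=\min_s\gamma(s),\qquad w=\sum_{j\in\partial J}\min\{j,n-j\},$$

$$V=\|A'(0)\|+\|A'(1)\|+\int_0^1\|A''\|\,ds,\qquad \mathcal C=V\int_0^1\frac{ds}{\gamma(s)} .$$

Here $\|\cdot\|$ is the spectral norm, and $\|\cdot\|_F$ will be the Frobenius norm. For the $q$ smallest eigenvalues, $w\le q$. Note that $\|A'(s)\|\le V/2$.

Algorithms for this problem and its nonsymmetric version are given in [4,8]; see also [14]. The perturbation theory behind them [7,15] guarantees that a Newton corrector succeeds when the matrix changes by a small multiple of the gap. This leads to a step count of order $\int\|A'\|/\gamma$, which is $\mathcal C/2$ for a linear pencil. The complexity theorems for eigenpair homotopies [2,3] likewise involve at least the first power of the reciprocal gap. A bound on $A'$ alone cannot give more: the eigenvectors of a $2\times2$ matrix with eigenvalues $\pm\gamma_0/2$ can turn through the angle $1/\gamma_0$ while $\|A'\|=1$.

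We show that the second derivative changes the order. With plain step halving, the number of attempted steps is at most

$$1+60\sqrt{wV/\gamma_0}. \tag{1}$$

Up to a logarithmic factor, it is also $O(1+\sqrt{w\,\mathcal C})$ (Theorem 3.7). For fixed $w$ this is essentially the square root of the classical count. In a typical step the matrix may thus change by far more than the gap. The bounds depend neither on $n$ nor on $\|A\|$, so they are mesh independent for a discretized elliptic operator with a smoothly varying bounded potential.

The proof rests on two facts. First, the sum of the $j$ smallest eigenvalues is a concave function of the matrix [9], which limits the total bending of this sum along the path. Second, MBNM converges in a ball of absolute radius in a suitable weighted norm, even if the two parts of the spectrum interlace. Lemma 3.4 connects the two.

Some ingredients have precedents. Chiang, Xu and Somma [6] used the second derivative of the smallest eigenvalue to bound the length of a ground state path by a multiple of $\gamma_0^{-1/2}$. Giesen et al. [10] used concavity to approximate solution paths of optimization problems to accuracy $\varepsilon$ with $O(\varepsilon^{-1/2})$ pieces. Neither result concerns the convergence of a Newton corrector. Checking a homotopy step by counting eigenvalues goes back at least to Li and Rhee [12], and our way of counting bisections follows Birman and Solomyak [5].

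Section 2 states the method and Section 3 analyzes it. Section 4 gives the lower bounds, and Section 5 discusses the scope of the results.

## 2. A block Newton continuation method

We first recall one MBNM iteration for a fixed matrix $A$. Let $Z\in\mathbb R^{n,q}$ be an orthonormal basis of Ritz vectors, so that $M=Z^TAZ=\operatorname{diag}(\mu_1,\dots,\mu_q)$ with $\mu_1\le\dots\le\mu_q$. One solves

$$\begin{bmatrix}A-\mu_iI&Z\\ Z^T&0\end{bmatrix}\begin{bmatrix}y_i\\ c_i\end{bmatrix}=\begin{bmatrix}0\\ e_i\end{bmatrix},\qquad i=1,\dots,q, \tag{2}$$

and applies the Rayleigh–Ritz procedure to the span of $y_1,\dots,y_q$.

The new subspace depends only on $\operatorname{im}Z$. Indeed, for any basis $F$ of $\operatorname{im}Z$, a change of basis shows that it is $\operatorname{im}Y$, where

$$F^T(Y-F)=0,\qquad \operatorname{im}\big(AY-Y(F^TF)^{-1}F^TAF\big)\subset\operatorname{im}F. \tag{3}$$

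The systems (2) are all nonsingular if and only if (3) has exactly one solution.

Fix a tolerance $\tau>0$. A subspace *passes the test at $s$* if its Ritz pair $(Z,M)$ for $A(s)$ satisfies

$$\|A(s)Z-ZM\|_F\le\tau,\qquad |\mu_k-\lambda_{i_k}(s)|\le\tau\quad(k=1,\dots,q). \tag{4}$$

The second condition is checked without computing eigenvalues. It says that $A(s)-(\mu_k-\tau)I$ has fewer than $i_k$ negative eigenvalues and that $A(s)-(\mu_k+\tau)I$ has at least $i_k$ nonpositive ones. Symmetric indefinite factorizations provide these counts.

**Algorithm: Block Newton Continuation (BNC)**

*Initialization:*

- S0: Choose $\tau$, an integer $k_*$, and a subspace $\mathscr Z$ that passes the test at $0$. Start with the list $\{[0,1]\}$.

*Iteration:* while the list is not empty,

- S1: Remove its leftmost interval $[a,b]$.
- S2: Perform $k_*$ MBNM iterations for $A(b)$, starting from $\mathscr Z$.
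- S3: If all systems (2) were nonsingular and the result passes the test at $b$, *accept* the step and replace $\mathscr Z$ by the result.
- S4: Otherwise *reject* the step, keep $\mathscr Z$, and put both halves of $[a,b]$ on the list.

One pass through the loop is called an *attempt*. Whenever $[a,b]$ is attempted, $\mathscr Z$ passes the test at $a$. The method uses no derivatives of $A$.

## 3. Convergence analysis

Let $\rho\ge\max_s(\lambda_n(s)-\lambda_1(s))$. We work in exact arithmetic under the following assumptions.

(A1) The path $A$ is symmetric and of class $C^2$, and $\gamma_0>0$.

(A2) The parameters satisfy $\tau\le\frac1{100}\sqrt{\gamma_0^3/\rho}$ and $k_*\ge\log_3\log_2(\rho/\tau)$.

Crude bounds for $\gamma_0$ and $\rho$ suffice for (A2), since they affect the work only through a double logarithm.

For subspaces of equal dimension with orthogonal projectors $P$ and $Q$ we use the metric $\operatorname{dist}=\|P-Q\|_F/\sqrt2$. It equals the Euclidean norm of the vector of sines of the principal angles.

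We begin with a single matrix $A$ with gap $\gamma$. Let $[U_1|U_2]$ be an orthogonal matrix of eigenvectors with $AU_k=U_k\Lambda_k$, where $U_2$ spans the target subspace. The rows of $X\in\mathbb R^{n-q,q}$ are indexed by $l\notin J$ and its columns by $i\in J$. Define

$$\omega_{li}=\frac{|\lambda_l-\lambda_i|}{\gamma}\ge1,\qquad \|X\|_\pm^2=\sum_{l,i}\omega_{li}^{\pm1}X_{li}^2,\qquad LX=\frac{\Lambda_1X-X\Lambda_2}{\gamma}.$$

Then

$$\|LX\|_-=\|X\|_+,\qquad \|X\|_F\le\|X\|_+\le\sqrt{\rho/\gamma}\,\|X\|_F. \tag{5}$$

**Lemma 3.1.** *For $X,Y,W\in\mathbb R^{n-q,q}$,*

$$\|XY^TW\|_+\le\|X\|_+\|Y\|_F\|W\|_F+\|X\|_F\|Y\|_+\|W\|_F+\|X\|_F\|Y\|_F\|W\|_+, \tag{6}$$

$$\|XY^TW\|_+\le\sqrt3\,\|X\|_+\|Y\|_+\|W\|_+. \tag{7}$$

*Inequality (7) remains true if $\|\cdot\|_+$ is replaced by $\|\cdot\|_-$ on the left and in any one factor on the right.*

**Proof.** We have $(XY^TW)_{lj}=\sum_{i,k}X_{li}Y_{ki}W_{kj}$. By the triangle inequality, each of the four numbers $\omega_{lj},\omega_{li},\omega_{ki},\omega_{kj}$ is at most the sum of the other three. As all are at least one, each is also at most three times the product of the other three.

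Take absolute values in the sum and distribute the weights over the factors. Submultiplicativity of the Frobenius norm then gives (6) from the first estimate, and all versions of (7) from the second. □

The next lemma provides a region of convergence that does not shrink with $\|A\|$.

**Lemma 3.2.** *Let $x=\|X\|_+\le1/6$. Then the MBNM iteration from $\operatorname{im}(U_2+U_1X)$ is well defined and produces $\operatorname{im}(U_2+U_1X^{\rm new})$ with $\|X^{\rm new}\|_+\le7x^3$. After $k$ iterations,*

$$\|X^{(k)}\|_+\le\tfrac13\,2^{-3^k}. \tag{8}$$

**Proof.** By scaling we may take $\gamma=1$. Put

$$F=U_2+U_1X,\qquad G=U_1-U_2X^T,\qquad \Gamma=(I+X^TX)^{-1}.$$

The columns of $G$ span $(\operatorname{im}F)^\perp$, and $G^TG=I+XX^T$. Moreover,

$$\Gamma F^TAF=\Lambda_2+\Gamma X^TLX,\qquad G^TAF=LX,\qquad G^TAG=(I+XX^T)\Lambda_1-X(LX)^T.$$

The first condition in (3) means that

$$Y=F-GD=U_2(I+X^TD)+U_1(X-D)$$

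for some $D$. After multiplication by $G^T$, the second condition becomes $LD+\Psi(D)=LX$, where

$$\Psi(D)=XX^T(LD)-X(LX)^TD-(I+XX^T)D(X\Gamma)^T(LX).$$

Let $\kappa=\sqrt3x^2<0.05$. From $X\Gamma=X-(X\Gamma)X^TX$ and (7) we get $\|X\Gamma\|_+\le x/(1-\kappa)$. Lemma 3.1 and (5) now yield

$$\|L^{-1}\Psi(D)\|_+=\|\Psi(D)\|_-\le\kappa\Big(2+\frac{1+\kappa}{1-\kappa}\Big)\|D\|_+\le5.4\,x^2\|D\|_+\le0.15\,\|D\|_+ .$$

So $D$ exists and is unique. It satisfies $\|D\|_+\le1.2x$ and $\|X-D\|_+\le6.5x^3$.

The matrix $I+X^TD$ is therefore invertible, and $X^{\rm new}=X-D-X^{\rm new}X^TD$. By (7),

$$\|X^{\rm new}\|_+\le\frac{6.5x^3}{1-1.2\kappa}\le7x^3.$$

Hence $3\|X^{\rm new}\|_+\le(3x)^3$. Since $3x\le1/2$, this gives (8). □

We now turn to the path. Let $f_j=\lambda_1+\dots+\lambda_j$, with $f_0=0$. For $j\in\partial J$, let $P_j(s)$ be the spectral projector of the $j$ smallest eigenvalues. By (A1), $P_j$ and $f_j$ are then of class $C^2$, and $f_j'=\operatorname{tr}(P_jA')$; see [11].

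Fan's theorem [9] states that $f_j(s)$ is the minimum of $\operatorname{tr}(QA(s))$ over all orthogonal projectors $Q$ of rank $j$. For $j\in\partial J$ and such $Q$, put

$$d_Q(s)=\operatorname{tr}(QA(s))-f_j(s)\ge0,\qquad m_j(s)=\max_{\operatorname{rank}Q=j}d_Q''(s).$$

For an interval $I=[a,b]$ define

$$m(I)=\sum_{j\in\partial J}\int_Im_j\,ds,\qquad \delta(a,b)=\sum_{j\in\partial J}d_{P_j(a)}(b).$$

**Lemma 3.3.**

*i) The functions $m_j$ are nonnegative, and $m([0,1])\le wV$.*

*ii) We have $\delta(a,b)\le(b-a)\,m([a,b])$.*

*iii) If $[b-h,b+h]\subset[0,1]$, then at least one $I\in\{[b-h,b],[b,b+h]\}$ satisfies*

$$\max_I\gamma\le\gamma(b)+2h\,m(I).$$

**Proof.** i) The function $d_{P_j(s)}$ has a minimum at $s$. Hence $m_j\ge0$ on $(0,1)$, and by continuity on $[0,1]$. Further,

$$\int_0^1m_j=\int_0^1\max_Q\operatorname{tr}(QA'')+\operatorname{tr}(P_j(0)A'(0))-\operatorname{tr}(P_j(1)A'(1))\le jV.$$

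The middle expression does not change if the identity is subtracted from each projector in it. So it is also at most $(n-j)V$.

ii) The function $d_{P_j(a)}$ and its derivative vanish at $a$, and its second derivative is at most $m_j$. Integrate twice and sum over $j$.

iii) Choose $j\in\partial J$ with $\gamma(b)=\lambda_{j+1}(b)-\lambda_j(b)$. Let $Q_i$ project onto the first $i$ vectors of an ordered eigenbasis of $A(b)$. Then $\hat Q=Q_{j-1}+Q_{j+1}-Q_j$ is an orthogonal projector of rank $j$. By Fan's theorem, $g=d_{Q_j}+d_{\hat Q}$ satisfies

$$g=\operatorname{tr}(Q_{j-1}A)+\operatorname{tr}(Q_{j+1}A)-2f_j\ge f_{j-1}+f_{j+1}-2f_j\ge\gamma .$$

Also $g(b)=\gamma(b)$ and $g''\le2m_j$. Take the side of $b$ on which $g'(b)(s-b)\le0$ and integrate twice. □

The quantity $\delta$ is built from the projectors $P_j$, which the algorithm does not compute in general. Nevertheless it controls the error of the old subspace in the norm required by Lemma 3.2.

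**Lemma 3.4.** *Let $P$ be the orthogonal projector onto $\mathscr S(a)$, and form $U_1$, $U_2$ and $\|\cdot\|_+$ with $A(b)$. Then*

$$\operatorname{dist}(\mathscr S(a),\mathscr S(b))^2\le\frac{\delta(a,b)}{\gamma(b)},\qquad \|U_1^TPU_2\|_+^2\le\frac{2\,\delta(a,b)}{\gamma(b)}.$$

**Proof.** Write $A$, $\gamma$, $\lambda_l$, $u_l$ for the matrix, gap, eigenvalues and eigenvectors at $b$. Let $\partial J=\{j_1<\dots<j_r\}$, and put

$$Q_\nu=P_{j_\nu}(a),\qquad \sigma_\nu=\tfrac12(\lambda_{j_\nu}+\lambda_{j_\nu+1}).$$

Let $(\cdot)^+$ denote the positive part of a symmetric matrix. Since $Q_\nu$ and $P_{j_\nu}(b)$ have equal trace,

$$d_{Q_\nu}(b)=\operatorname{tr}\big(Q_\nu(A-\sigma_\nu I)^+\big)+\operatorname{tr}\big((I-Q_\nu)(\sigma_\nu I-A)^+\big). \tag{9}$$

Let $o_{li}$ be the inner product of $u_l$ with the $i$th eigenvector of $A(a)$. By (9), $d_{Q_\nu}(b)\ge\frac\gamma2\sum o_{li}^2$, summed over the pairs with exactly one index at most $j_\nu$. On the other hand, $2\operatorname{dist}^2=\sum o_{li}^2$, summed over the pairs with exactly one index in $J$. Each pair of the second kind is of the first kind for some $\nu$. This proves the first inequality.

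For the second, let $\chi_t$ be the spectral projector of $A$ for $(-\infty,t]$. Then

$$\gamma\|U_1^TPU_2\|_+^2\le\sum_{l<k}(\lambda_k-\lambda_l)(u_l^TPu_k)^2=\int_{\mathbb R}\|\chi_tP(I-\chi_t)\|_F^2\,dt. \tag{10}$$

Set $\sigma_0=-\infty$, $\sigma_{r+1}=\infty$, $Q_0=0$ and $Q_{r+1}=I$. Let $\sigma_{\nu-1}<t<\sigma_\nu$. The range of $Q_\nu-Q_{\nu-1}$ lies either in $\mathscr S(a)$ or in its orthogonal complement. Hence one of $P$ and $I-P$ has the form $P'+P''$ with orthogonal projectors $P'\le Q_{\nu-1}$ and $P''\le I-Q_\nu$. As $\chi_t(I-\chi_t)=0$, we obtain

$$\|\chi_tP(I-\chi_t)\|_F^2\le2\|P'(I-\chi_t)\|_F^2+2\|\chi_tP''\|_F^2\le2\operatorname{tr}\big(Q_{\nu-1}(I-\chi_t)\big)+2\operatorname{tr}\big((I-Q_\nu)\chi_t\big).$$

Integrate over $(\sigma_{\nu-1},\sigma_\nu)$, enlarge the ranges of integration, and use

$$\int_\sigma^\infty(I-\chi_t)\,dt=(A-\sigma I)^+,\qquad \int_{-\infty}^\sigma\chi_t\,dt=(\sigma I-A)^+.$$

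The terms with $Q_0$ and $I-Q_{r+1}$ vanish. Summing over $\nu$ and comparing with (9) bounds (10) by $2\delta(a,b)$. □

We call $I=[a,b]$ *safe* if

$$100\,(b-a)\,m(I)\le\gamma(b).$$

**Lemma 3.5.**

*i) If $\mathscr Z$ passes the test at $s$, then $\operatorname{dist}(\mathscr Z,\mathscr S(s))\le\tau/(\gamma(s)-\tau)$.*

*ii) If $[a,b]$ is safe and $\mathscr Z$ passes the test at $a$, then MBNM for $A(b)$ converges from $\mathscr Z$ to $\mathscr S(b)$, and its $k_*$th iterate passes the test at $b$.*

**Proof.** i) The $(l,k)$ entry of $U_1^T(AZ-ZM)$ is $(\lambda_l-\mu_k)(U_1^TZ)_{lk}$. By (4), $|\lambda_l-\mu_k|\ge\gamma-\tau$. The distance equals $\|U_1^TZ\|_F$, and the claim follows.

ii) All weighted norms are formed at $b$. By i) and (A2),

$$\operatorname{dist}(\mathscr Z,\mathscr S(a))\le0.0102\sqrt{\gamma_0/\rho}.$$

Since $ZZ^T-P$ is symmetric, $\|U_1^T(ZZ^T-P)U_2\|_F$ obeys the same bound. Lemma 3.3 gives $\delta(a,b)\le\gamma(b)/100$. With Lemma 3.4 and (5) we obtain

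$$\operatorname{dist}(\mathscr Z,\mathscr S(b))\le0.111,\qquad \|U_1^TZZ^TU_2\|_+\le0.152.$$

Thus $\mathscr Z=\operatorname{im}(U_2+U_1X)$ with $\|X\|_F^2\le0.013$. The matrix $H=U_1^TZZ^TU_2=X(I+X^TX)^{-1}$ satisfies $\|H\|_F\le\|X\|_F$ and $X=H+HX^TX$. By (6),

$$\|X\|_+\le1.013\cdot0.152+0.026\,\|X\|_+ .$$

Hence $\|X\|_+<1/6$, and Lemma 3.2 applies.

Now let $X$ denote the $k_*$th iterate. By (8) and (A2), $\rho\|X\|_F\le\tau$. The identity $G^TAF=\Lambda_1X-X\Lambda_2$ shows that the residual has Frobenius norm at most $\|\Lambda_1X-X\Lambda_2\|_F\le\tau$.

The orthonormal basis $\tilde Z=F\Gamma^{1/2}$ satisfies $\|\tilde Z-U_2\|\le\|X\|$. After a shift we may assume $\|A(b)\|\le\rho/2$, so

$$\|\tilde Z^TA(b)\tilde Z-\Lambda_2\|\le\rho\|X\|\le\tau.$$

Weyl's inequality gives the second part of (4). □

It remains to count the intervals that are not safe. Let

$$\gamma^*(t)=\sup\{g:\ |\{s:\gamma(s)<g\}|\le t\},\qquad 0<t<1,$$

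be the nondecreasing rearrangement of $\gamma$, and put

$$K=\int_0^1\frac{dt}{\sqrt{t\,\gamma^*(t)}} .$$

**Lemma 3.6.** *The number of dyadic subintervals of $[0,1]$ that are not safe is at most*

$$\min\big\{30\sqrt{wV/\gamma_0},\ 130\sqrt{wV}\,K\big\}.$$

**Proof.** We may assume $V>0$. Let $n_h$ be the number of such intervals of length $h=2^{-\ell}$, and let $y=10\sqrt{wV/\gamma_0}$. Each of them has $m(I)>\gamma_0/(100h)$. By Lemma 3.3 i),

$$n_h\le\min\{1/h,\ hy^2\}.$$

Choose $\ell_0\in\mathbb Z$ with $u=2^{\ell_0}/y\in(1/2,1]$. Summing two geometric series gives $\sum n_h\le(2u+1/u)y\le3y$. This is the first bound.

For the second, fix $h$ and $g>0$. Call a dyadic interval of length $h$ *heavy* if $100h\,m(I)>g$. There are at most $100hwV/g$ heavy intervals.

Suppose that $[b-h,b]$ is not safe, that $b<1$, and that neither this interval nor its right neighbour is heavy. Then $\gamma(b)<g$. By Lemma 3.3 iii), $\gamma<2g$ throughout one of these two intervals. Each interval is charged at most twice in this way. Taking $2g=\gamma^*(t)$, we find

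$$n_h\le1+\frac{400\,hwV}{\gamma^*(t)}+\frac{2t}h\qquad(0<t<1). \tag{11}$$

Put

$$\psi(t)=\sqrt{\frac{t\gamma^*(t)}{200\,wV}},\qquad t_h=|\{t\in(0,1):\psi(t)\le h\}|.$$

For $t>t_h$ the middle term of (11) is at most $2t/h$. Hence $n_h\le1+4t_h/h$. If $t_h=1$, this holds trivially. Furthermore,

$$\sum_h\frac{4t_h}h=4\int_0^1\sum_{h\ge\psi(t)}\frac1h\,dt\le8\int_0^1\frac{dt}{\psi(t)}\le114\sqrt{wV}\,K.$$

The terms $1$ need only be summed over levels with $2^\ell<y^2$, since all shorter intervals are safe. There are at most $3\operatorname{arsinh}y$ such levels. The function $\gamma$ has Lipschitz constant at most $V$, so $\gamma^*(t)\le\gamma_0+Vt$. Therefore

$$\sqrt V\,K\ge2\operatorname{arsinh}\sqrt{V/\gamma_0}.$$

By concavity of $\operatorname{arsinh}$ on $[0,\infty)$,

$$3\operatorname{arsinh}y\le30\sqrt w\,\operatorname{arsinh}\sqrt{V/\gamma_0}\le15\sqrt{wV}\,K .$$

Adding the two contributions proves the second bound. □

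The intervals attempted by BNC form a binary tree whose inner nodes are the rejected ones. By Lemma 3.5, no safe interval is rejected. The number of attempts is therefore at most one plus twice the number in Lemma 3.6.

If $V\ge\gamma_0$, split the integral $K$ at $t=\gamma_0/V$ and apply the Cauchy–Schwarz inequality to the second part. This gives $\sqrt V K\le2+\sqrt{\mathcal C\ln(V/\gamma_0)}$. We have proved the main result.

**Theorem 3.7.** *Let (A1) and (A2) hold. Then, in exact arithmetic, BNC terminates at $s=1$, and:*

*i) every subspace accepted at a point $s$ lies within distance $2\tau/\gamma(s)$ of $\mathscr S(s)$;*

*ii) the number $N$ of attempts, each consisting of $k_*$ MBNM iterations and one test, satisfies*

$$N\le1+60\sqrt{\frac{wV}{\gamma_0}}\qquad\text{and}\qquad N\le1+260\sqrt{wV}\int_0^1\frac{dt}{\sqrt{t\,\gamma^*(t)}}\,;$$

*iii) if $V\ge\gamma_0$, then $N\le1+260\sqrt w\,\big(2+\sqrt{\mathcal C\ln(V/\gamma_0)}\big)$.*

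## 4. Lower bounds

We consider three explicit problems. The first shows that the order in (1) cannot be improved for the $q$ smallest eigenvalues. The second concerns the weight $w$, and the third explains why the test counts eigenvalues. Throughout, $\beta:\mathbb R\to[0,1]$ is a fixed $C^\infty$ function that equals $1$ on $[-\frac18,\frac18]$ and vanishes outside $(-\frac14,\frac14)$.

**Problem 1** (*Chains of avoided crossings*). Let $p\ge2$ be an integer and $0<\varepsilon\le1/8$. For $0\le x\le p+1$ define

$$B(x)=\sum_{k=0}^{p+1}\Big((x-k)^2-\frac14\Big)e_ke_k^T+\varepsilon\sum_{k=0}^{p}\beta\Big(x-k-\frac12\Big)\big(e_ke_{k+1}^T+e_{k+1}e_k^T\big).$$

Write $x=k+\frac12+u$ with $|u|\le\frac12$. Only the *active plane* spanned by $e_k,e_{k+1}$ is coupled, and its eigenvalues are

$$\lambda_\mp=u^2\mp r,\qquad r=\sqrt{u^2+\varepsilon^2\beta(u)^2}\ge\varepsilon .$$

All other eigenvalues are at least $u^2+2-3|u|\ge\lambda_+$. Also $\lambda_-\le-\varepsilon/2$ and $\lambda_+\ge\varepsilon$. The eigenvector for $\lambda_-$ is

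$$\cos\theta\,e_k-\sin\theta\,e_{k+1},\qquad \cos2\theta=-u/r,\quad 0\le\theta\le\pi/2 .$$

Thus $\theta\le\pi/8$ for $u\le-\varepsilon$, and $\theta\ge3\pi/8$ for $u\ge\varepsilon$. We call the set $|u|<\varepsilon$ the $k$th *core*.

Call a mesh $0=s_0<\dots<s_N=1$ *admissible* if, for every $k$, MBNM for $A(s_k)$ converges from $\mathscr S(s_{k-1})$ to $\mathscr S(s_k)$. By Lemmas 3.5 and 3.6, there is always an admissible mesh with $N\le1+30\sqrt{wV/\gamma_0}$.

By a *span method* we mean any method whose vectors are obtained from $\mathscr S(0)$ by linear combinations and by applying functions of $A(s)$, or derivatives of $A$, at the parameter values it visits. The work at each value is unrestricted. This covers tangent and extrapolation predictors of every order, and Newton, Rayleigh–Ritz, Krylov and inverse iteration correctors. It excludes restarts with unrelated vectors.

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following properties. Let $\bar V,\bar\gamma>0$.*

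*i) If $\bar V/\bar\gamma\ge Cq$, there is a smooth path, in some dimension, with $J=\{1,\dots,q\}$, $V\le\bar V$ and $\gamma_0\ge\bar\gamma$, for which every admissible mesh has $N\ge c\sqrt{q\bar V/\bar\gamma}$.*

*ii) If $\bar V/\bar\gamma\ge C$, then for every finite nonempty $J$ there is a smooth path, in some dimension, with $V\le\bar V$ and $\gamma_0\ge\bar\gamma$, on which a span method must visit at least $c\sqrt{\bar V/\bar\gamma}$ parameter values to come within distance less than $1$ of $\mathscr S(1)$.*

**Proof.** i) Take $\varepsilon=1/(8q)$ and

$$A(s)=\frac{\bar\gamma}\varepsilon\bigoplus_{i=0}^{q-1}B(ps+i/q).$$

The target is the negative eigenspace, and $\gamma_0\ge\bar\gamma$. Since $\|B'\|=O(p)$ and $\|B''\|=O(1)$, we have $V\le C_0q\bar\gamma p^2$ with an absolute constant $C_0$. Choose

$$p=\Big\lfloor\sqrt{\bar V/(C_0q\bar\gamma)}\Big\rfloor,\qquad C=4C_0.$$

In each summand, the cores $k=1,\dots,p-1$ correspond to subintervals of $[0,1]$. These $q(p-1)$ intervals are pairwise disjoint. It suffices to show that each of them contains a mesh point.

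Suppose that a step from $a$ to $b$ jumps over the $k$th core of some summand. The subspace $\mathscr S(a)$ is a direct sum of one line from each summand. As long as the systems (2) are nonsingular, they decouple, and each line undergoes Rayleigh quotient iteration.

Consider the summand in question and drop the factor $\bar\gamma/\varepsilon$. Let $z$ be its current unit vector and $\mu$ the Rayleigh quotient at $b$. An iteration multiplies the eigencomponents of $z$ by numbers proportional to $1/(\lambda-\mu)$. If $\mu$ is an eigenvalue, only its component survives.

Let $z_\mp$ be the components belonging to $\lambda_\mp$. The condition

$$|z_-|\le|z_+| \tag{12}$$

implies $\mu\ge(\lambda_-+\lambda_+)/2$. It is therefore preserved by the iteration, and it prevents convergence to the target. There are two cases.

*Case 1: the active plane at $b$ is the $k$th.* The projection of the starting vector onto this plane is zero or has angle $\theta\le\pi/8$. The target has $\theta\ge3\pi/8$. So (12) holds.

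*Case 2: the active plane at $b$ is a later one.* The projection of the starting vector onto it vanishes, unless the $k$th plane is active at $a$ and the $(k+1)$st at $b$. In that situation the projection is a multiple of $e_{k+1}$, so (12) holds if $u\ge0$ at $b$.

There remains $u<0$. The starting vector then has squared component at least $\cos^2(\pi/8)>3/4$ along $e_k$, which is an eigenvector at $b$ with eigenvalue $d=u^2+3u+2$. As long as this squared component is at least $3/4$, we have

$$(3d+\lambda_-)/4\le\mu\le d.$$

If $u\le-1/4$, the only other eigenvalue present in $z$ is $\lambda_-$. If $-1/4<u<0$, then $d-u^2>5/4>3r$, and so $\mu\ge(d+\lambda_+)/2$. In both situations $d$ is nearest to $\mu$ among the eigenvalues present in $z$. Hence the component along $e_k$ never decreases in modulus, and the iteration does not converge to the target.

ii) Take one summand $B(ps)$ with $\varepsilon=1/8$. With $j=\max J$, add the constant eigenvalues $-1,\dots,-(j-1)$. Scale and choose $p$ as in i) with $q=1$. Then $\lambda_-$ is the $j$th eigenvalue, and the bounds on $V$ and $\gamma_0$ hold.

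Suppose that, for some $k\in\{0,\dots,p-1\}$, no visited value satisfies $|ps-k-\frac12|<\frac14$. Consider the span of $e_0,\dots,e_k$ and the added coordinates. It contains $\mathscr S(0)$ and is invariant under every operator that the method applies. It is also orthogonal to $e_p\in\mathscr S(1)$. So all $p$ of these disjoint intervals must be visited. □

**Problem 2** (*The Kac pencil*). The weight $w$ governs the geometry of the path for every index set. Let $P(s)$ project onto $\mathscr S(s)$, and let $\ell=\int_0^1\|P'\|_F/\sqrt2\,ds$ be the length of the subspace path. The following extends the ground state estimate of [6].

**Proposition 4.2.** *Under (A1), $\ell\le\sqrt{w\,\mathcal C/2}$. For each $n$ there is a linear pencil for which $\ell\ge\frac\pi8\sqrt{w\,\mathcal C/2}$ for all $J$.*

**Proof.** Let $b_{li}=u_l^TA'u_i$ in an eigenbasis of $A(s)$. The standard perturbation formulas [11] are

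$$\frac{\|P'\|_F^2}2=\sum_{i\in J,\,l\notin J}\frac{b_{li}^2}{(\lambda_l-\lambda_i)^2},\qquad f_j''=\operatorname{tr}(P_jA'')-2\sum_{i\le j<l}\frac{b_{li}^2}{\lambda_l-\lambda_i}.$$

They give $\|P'\|_F^2/2\le\sum_{j\in\partial J}m_j/(2\gamma)$. The upper bound follows from the Cauchy–Schwarz inequality and Lemma 3.3 i).

For the example, let $D=\operatorname{diag}(2i-n-1)$. Let $T$ be the symmetric tridiagonal matrix with zero diagonal and $T_{i,i+1}=\sqrt{i(n-i)}$. Let $\Omega$ be skew-symmetric and tridiagonal with $\Omega_{i,i+1}=T_{i,i+1}/2$. Direct calculation gives $[\Omega,D]=T$ and $[\Omega,T]=-D$. Hence

$$A(s)=\frac{D+sT}{n-1}=\frac{\sqrt{1+s^2}}{n-1}\,e^{\theta\Omega}De^{-\theta\Omega},\qquad\theta=\arctan s.$$

Thus $V=2$, $\gamma(s)\ge2/(n-1)$ and $\mathcal C\le n$. On the other hand,

$$\ell=\frac\pi8\Big(\sum_{j\in\partial J}j(n-j)\Big)^{1/2}\ge\frac\pi8\sqrt{\frac{wn}2}.\qquad\square$$

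**Problem 3** (*A hidden crossing*). For small $g>0$ and $2g<s_0<1-2g$, let

$$A(s)=\begin{bmatrix}0&y(s)\\ y(s)&s_0-s\end{bmatrix},\qquad y(s)=g\,\beta\Big(\frac{s-s_0}{8g}\Big).$$

Here $\gamma_0\ge g$, and $V$ is bounded by an absolute constant. The lowest eigenvector turns from $e_1$ to $e_2$. Yet $A(s)e_1=0$ whenever $|s-s_0|\ge2g$.

A deterministic step control that sees only the action of the matrices on the vectors it has generated therefore learns nothing outside a window of length $4g$. To be correct for every $s_0$, it must in the worst case visit a number of parameter values of order $1/g$. Some global information, such as the eigenvalue count in (4), is thus necessary for the square-root law.

## 5. Conclusions

The results can be summarized as follows.

1. On a $C^2$ path with a positive gap, MBNM with step halving and an inertia test follows the subspace of the $q$ smallest eigenvalues in $O(1+\sqrt{qV/\gamma_0})$ attempts. Each attempt needs a doubly logarithmic number of Newton iterations.

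2. The target eigenvalues may be multiple, clustered, or interlaced with the others. Their position in the spectrum enters only through $w$. A gap that is small only on a short part of the path is accounted for by Theorem 3.7 ii).

3. For the $q$ smallest eigenvalues, large matrices and $V/\gamma_0\ge Cq$, no choice of mesh gives MBNM a better worst-case order. For fixed $J$, no span method gives a better exponent.

The analysis assumes exact solution of the systems (2) and exact eigenvalue counts. It improves on the classical count when $w$ is small compared with $V/\gamma_0$ and $V$ is comparable to $\|A'\|$, and it need not do so in the middle of a large spectrum. For general $J$ we have shown that the factor $\sqrt w$ is sharp for the length of the subspace path, but not for the number of steps.
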